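# Sharp iteration counts for an extrapolated proximal difference-of-convex algorithm with a small regularization parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extrapolated proximal difference-of-convex algorithm of Gao and Wen builds its extrapolation parameters from $t_k=ak^\omega+t_0$, but its convergence theory does not distinguish between powers $\omega\in(0,1]$. We determine the effect of $\omega$ on regularized least squares problems as the regularization parameter $\lambda$ tends to zero. The regularizer is a polyhedral convex function minus a suitably smooth convex function, and the noise is $O(\lambda)$. We assume that the limiting constrained problem has a sharp minimizer, distinct from the projected starting point, and no other stationary point at or below the initial level. On every such instance, the number of iterations needed to settle within a large fixed multiple of $\lambda$ of this minimizer has order $\lambda^{-1/(1+\omega)}$ if $\omega<1$, and $\lambda^{-(4a+1)/(5a+2)}$ if $\omega=1$. Thus the exponent jumps upward at $\omega=1$. The FISTA parameters give the order $\lambda^{-2/3}$. The best order attainable with nondecreasing extrapolation parameters is $\sqrt{\lambda^{-1}\log(1/\lambda)}$, and a single explicit sequence attains it.

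**Keywords** Difference-of-convex optimization · Extrapolation parameters · Iteration complexity · Sharp minimum · FISTA

**Mathematics Subject Classification** 65K05 · 90C26 · 90C30

## 1 Introduction

Sparse recovery often leads to the difference-of-convex (DC) regularized least squares problem

$$\min\Big\{\Psi_\lambda(x):=\tfrac12\|Ax-b\|^2+\lambda r(x)\ \Big|\ x\in\mathbb R^n\Big\},\qquad r=r_n-r_s, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has a nontrivial kernel, $r_n$ and $r_s$ are convex, and $\lambda>0$ is small. Examples include the $\ell_{1-2}$ regularizer [18], the logarithmic regularizer [6] and the Lasso.

Wen et al. [16] solved such problems by the iteration

$$\begin{cases}y^k=x^k+\beta_k(x^k-x^{k-1}),\\[2pt] x^{k+1}=\arg\min\limits_x\Big\{\lambda r_n(x)+\langle A^T(Ay^k-b)-\lambda\xi^{k+1},x\rangle+\frac L2\|x-y^k\|^2\Big\},\end{cases} \tag{1.2}$$

where $\xi^{k+1}\in\partial r_s(x^k)$ and $L\ge\|A\|^2$. Their analysis was refined by Liu et al. [13]. For $r_s=0$, the iteration becomes FISTA [4] if

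$$\beta_k=\frac{t_{k-1}-1}{t_k},\qquad t_k=\frac{1+\sqrt{1+4t_{k-1}^2}}2,\qquad t_0=1. \tag{1.3}$$

Gao and Wen [9] combined (1.2) with the momentum scheme of Lin et al. [12],

$$\beta_k=\frac{t_{k-1}-1}{t_k},\qquad t_k=ak^\omega+t_0,\qquad a>0,\quad \omega\in(0,1], \tag{1.4}$$

and called the result the extrapolated proximal DC algorithm (EPDCA). We take $t_0\ge1$, so that $\beta_k\in[0,1)$.

The experiments in [9] use $\omega=0.98$ and $\lambda\le10^{-3}$. The theorems there require $\sup_k\beta_k<1$, which is enforced by freezing $\beta_k$, and the resulting rate exponents do not involve $\omega$. In the convex case, the known bounds on the objective values only get worse when $\omega$ decreases [2, 12]. This suggests the following question: *how many iterations does EPDCA need when $\lambda$ is small, and is anything gained by taking $\omega<1$?*

We answer it under Assumption 2.1. The main requirement is that the limit of (1.1) as $\lambda\to0$ has a sharp minimizer $\bar x$ and no other stationary point at or below the initial level. Let $N$ be the number of iterations after which the iterates stay within a large fixed multiple of $\lambda$ of $\bar x$. This is the natural scale, since regularization generally displaces the solution by an amount of order $\lambda$. With the normalization $L=1$, our results as $\lambda\to0$ are as follows.

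- For (1.4) with $\omega<1$, we have $N\sim\big((1+\omega)T/(a\lambda)\big)^{1/(1+\omega)}$, where $T$ is the arrival time of a subgradient flow. If $\beta_k$ is frozen at $\bar\beta$, then $N\sim(1-\bar\beta)T/\lambda$.
- For (1.4) with $\omega=1$, we have $N\asymp\lambda^{-(4a+1)/(5a+2)}$, and this exponent always exceeds $1/2$. For (1.3) we have $N\asymp\lambda^{-2/3}$. Hence every $\omega\in(\frac12,1)$ improves on the FISTA parameters by a power of $\lambda$.
- Every nondecreasing sequence $\{\beta_k\}\subset[0,1)$, even one tuned to $\lambda$, needs $N\ge c\sqrt{\lambda^{-1}\log(1/\lambda)}$. The choice $\beta_k=1-\log(k+3)/(k+3)$ attains this order.

The lower bounds hold on every instance satisfying the assumption. To our knowledge, these counts are new even for the Lasso.

Several earlier works are close to ours. The slow drift of thresholding iterations near $\{Ax=b\}$ was described in [7]. Tao et al. [15] compared the iterations with and without extrapolation while the sign pattern is fixed. Kovachki and Stuart [10] showed for smooth objectives that constant momentum approximates a rescaled gradient flow; the first step of our proof of Theorem 4.2 follows this idea.

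For the continuous-time model of FISTA with friction $\alpha/t$, Apidopoulos et al. [1] obtained the decay $t^{-2\alpha/3}$ for the function $|x|$; see also [3]. We borrow from this line of work the correction of the energy by a multiple of position times velocity. The discrete iteration also loses a fixed amount of energy per step on average, and our exponent for $\omega=1$ comes from balancing the two effects.

Finally, for convex problems and step sizes below $1/L$, Li et al. [11] proved an $O(k^{-3})$ bound on the smallest squared proximal gradient of FISTA. This produces one iterate with residual $O(\lambda)$ among the first $O(\lambda^{-2/3})$. It gives no lower bound and does not detect the dependence of the exponent on $a$.

Section 2 states the assumptions and studies the limiting problem. Section 3 classifies the extrapolation parameters. The iteration counts are proved in Sect. 4 and applied to three regularizers in Sect. 5. Section 6 contains concluding remarks.

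## 2 Preliminaries

We fix $A\ne0$, $r$, $L$, a point $\bar x$ and a starting point $x^0$, and let $\lambda\to0$. Replacing $(A,b,\lambda)$ by $(A/\sqrt L,b/\sqrt L,\lambda/L)$ and $L$ by $1$ does not change the iterates. We therefore assume throughout that

$$L=1,\qquad \|A\|\le1.$$

For general $L$, replace $\lambda$ by $\lambda/L$ in the results.

Let $P$ be the orthogonal projection onto $\ker A$. Put $\mathcal A=\bar x+\ker A$, and let $\hat x$ be the projection of $x^0$ onto $\mathcal A$. The limiting problem is $\min\{r(x)\mid x\in\mathcal A\}$. A point $x\in\mathcal A$ is *stationary* for it if $0\in P(\partial r_n(x)-\partial r_s(x))$.

**Assumption 2.1**

- (A1) The vector $b$ may depend on $\lambda$, and $\|b-A\bar x\|\le\sigma\lambda$ for a fixed $\sigma\ge0$.
- (A2) The function $r_n:\mathbb R^n\to\mathbb R$ is polyhedral convex. The function $r_s$ is convex, globally Lipschitz and differentiable at each point of $\mathcal A$. There is $\ell\ge0$ such that
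$$\|\xi-\nabla r_s(x')\|\le\ell\|x-x'\|\qquad\text{for all }x\in\mathbb R^n,\ \xi\in\partial r_s(x),\ x'\in\mathcal A.$$
- (A3) The function $r$ is level-bounded on $\mathcal A$. For some $c>0$, we have $r(x)\ge r(\bar x)+c\|x-\bar x\|$ for all $x\in\mathcal A$ near $\bar x$. No stationary point $x\ne\bar x$ satisfies $r(x)\le r(\hat x)$.
- (A4) $\hat x\ne\bar x$.

Assumption 2.1 is in force through the end of Sect. 4, and $\lambda$ is always sufficiently small. The letters $c,C$ denote positive constants that may change from line to line. They are independent of $\lambda$, of the iteration index, of the accuracy $\varepsilon$, of $b$ subject to (A1), and of the choice of subgradients. We write $X\asymp Y$ if $cY\le X\le CY$, and $X\sim Y$ if $X/Y\to1$.

Let $G$ be the sum of the Lipschitz constants of $r_n$ and $r_s$. For $v\in\ker A$, define

$$\phi(v):=r(\bar x+v)-r(\bar x),\qquad \partial\phi(v)=P\big(\partial r_n(\bar x+v)-\nabla r_s(\bar x+v)\big).$$

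By (A2),

$$\phi(w)\ge\phi(v)+\langle q,w-v\rangle-\ell\|w-v\|^2\qquad\text{for all }w\in\ker A,\ q\in\partial\phi(v). \tag{2.1}$$

**Lemma 2.1** *The following statements hold.*

(i) *On each bounded subset of $\ker A$, there is $\rho>0$ such that*
$$\rho\|v\|\le\phi(v)\le G\|v\|,\qquad \phi(2v)=2\phi(v)+O(\|v\|^2).$$

(ii) *The subgradient flow $\dot V\in-\partial\phi(V)$, $V(0)=\hat x-\bar x$, has a unique solution. It first reaches $0$ at a time $T\in(0,\infty)$ and stays there.*

*Proof* (i) By level-boundedness, $\phi$ has a minimizer. Every minimizer gives a stationary point at or below the initial level, so it equals $0$. Thus $\phi>0$ away from $0$, and the lower bound follows from local sharpness and compactness. For small $v$, the function $r_n(\bar x+v)-r_n(\bar x)$ is positively homogeneous, and $r_s(\bar x+v)-r_s(\bar x)$ is linear up to $O(\|v\|^2)$. This gives the last relation.

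(ii) The operator $\partial\phi$ is a Lipschitz perturbation of a maximal monotone operator, so the flow has a unique global solution [5, Chap. III]. The solution is $G$-Lipschitz, and (2.1) gives $\frac{d}{d\tau}\phi(V)=-\|\dot V\|^2$ almost everywhere.

On the set $\{0<\phi\le\phi(V(0))\}$, the distance from $0$ to $\partial\phi$ is bounded away from zero. Near the origin this follows from (i) and (2.1) with $w=0$. Elsewhere it follows from (A3), compactness and the closedness of the graph of $\partial\phi$. Hence $\phi(V)$ reaches zero in finite time, which is positive by (A4). □

## 3 Extrapolated proximal difference-of-convex algorithm

We study EPDCA without restarts.

> **EPDCA for (1.1)**
>
> **Input:** $x^0\in\mathbb R^n$ and $\{\beta_k\}\subset[0,1)$. Set $x^{-1}=x^0$.
>
> **for** $k=0,1,2,\dots$
>
> Choose $\xi^{k+1}\in\partial r_s(x^k)$ and compute $y^k$ and $x^{k+1}$ from (1.2).
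>
> **end for**

The quantity of interest is

$$N_\lambda(\varepsilon):=\inf\{k\mid \|x^j-\bar x\|\le\varepsilon\ \text{ for all }j\ge k\}.$$

We describe the extrapolation parameters through

$$\gamma_k:=1-\beta_k,\qquad h_k:=1/\gamma_k .$$

**Definition 3.1** A sequence $\{\beta_k\}\subset[0,1)$ is *admissible* if it is nondecreasing. An admissible sequence that does not depend on $\lambda$ is

- of *sublinear type* if $h_{k+1}-h_k\to0$;
- of *Nesterov type with parameter $\alpha>0$* if $h_{k+1}-h_k=1/\alpha+O(1/k)$.

Since $\beta_0$ has no effect on the iterates, we set $\beta_0=0$ in (1.3) and (1.4).

**Lemma 3.1** *For $\omega<1$, the sequence (1.4) is of sublinear type, with $h_k\sim ak^\omega$. For $\omega=1$, it is of Nesterov type with $\alpha=1+1/a$. The sequence (1.3) is of Nesterov type with $\alpha=3$.*

*Proof* Let $\Delta_k=t_k-t_{k-1}$. Then $h_k=t_k/(1+\Delta_k)$ for $k\ge1$, and

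$$h_{k+1}-h_k=\frac{\Delta_{k+1}}{1+\Delta_{k+1}}+\frac{t_k(\Delta_k-\Delta_{k+1})}{(1+\Delta_k)(1+\Delta_{k+1})}.$$

In all cases $\Delta_k$ is positive and nonincreasing, so the sequence is admissible. For (1.4), the right-hand side is $O(k^{\omega-1})$ if $\omega<1$, and it equals $a/(1+a)$ if $\omega=1$. For (1.3), we have $t_k\asymp k$ and

$$\Delta_k=\tfrac12+\sqrt{t_{k-1}^2+\tfrac14}-t_{k-1}=\tfrac12+\frac1{8t_{k-1}}+O(k^{-3}),$$

so the right-hand side is $1/3+O(1/k)$. □

## 4 Convergence analysis

Let $\{\beta_k\}$ be admissible. Up to and including Theorem 4.1, all constants are also independent of $\{\beta_k\}$.

The optimality condition of (1.2) gives $\zeta^{k+1}\in\partial r_n(x^{k+1})$ such that

$$x^{k+1}=y^k-A^T(Ay^k-b)-\lambda(\zeta^{k+1}-\xi^{k+1}). \tag{4.1}$$

Define

$$v^k=P(x^k-\bar x),\quad u^k=x^k-\bar x-v^k,\quad d^k=v^k-v^{k-1},\quad p^k=P(\zeta^k-\xi^k).$$

Then $v^0=\hat x-\bar x\neq0$, $d^0=0$ and $\|p^k\|\le G$. We first reduce the iteration to $\ker A$.

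**Lemma 4.1** *There is $\varrho\in(0,1)$ such that, for all $k\ge0$, we have $\|u^k\|\le C(\lambda+\varrho^k)$ and*

$$d^{k+1}=\beta_kd^k-\lambda p^{k+1},\qquad \|d^{k+1}\|\le G\lambda\min\{k+1,h_k\},\qquad \|d^{k+1}-d^k\|\le2G\lambda. \tag{4.2}$$

*Moreover, for all $w\in\ker A$,*

$$\phi(w)\ge\phi(v^{k+1})+\langle p^{k+1},w-v^{k+1}\rangle-\ell\|w-v^k\|^2-C(\lambda+\varrho^k). \tag{4.3}$$

*Proof* Let $z_k$ be the coordinate of $u^k$ along a unit eigenvector of $A^TA$ with eigenvalue $\mu\in(0,1]$. By (4.1) and (A1),

$$z_{k+1}=(1-\mu)\big(z_k+\beta_k(z_k-z_{k-1})\big)+O(\lambda).$$

If $z^+=(1-\mu)(z+\delta)$, direct expansion gives

$$\mu(z^+)^2+(1-\mu)(z^+-z)^2=(1-\mu)\big(\mu z^2+(1-\mu)\delta^2\big).$$

Hence $Z_k:=(\mu z_k^2+(1-\mu)(z_k-z_{k-1})^2)^{1/2}$ satisfies $Z_{k+1}\le\sqrt{1-\mu}\,Z_k+C\lambda$. This proves the bound on $u^k$.

Applying $P$ to (4.1) gives the recursion in (4.2). The bound on $\|d^{k+1}\|$ follows by induction, because $h_k$ is nondecreasing and $\beta_kh_k+1=h_k$. Consequently $\|d^{k+1}-d^k\|\le\gamma_k\|d^k\|+G\lambda\le2G\lambda$.

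Finally, the convexity of $r_n$ gives

$$r_n(\bar x+w)\ge r_n(\bar x+v^{k+1})+\langle\zeta^{k+1},w-v^{k+1}\rangle-2G\|u^{k+1}\|.$$

For $x'\in\mathcal A$, the convexity of $r_s$ and (A2) give

$$0\le r_s(x')-r_s(x^k)-\langle\xi^{k+1},x'-x^k\rangle\le\langle\nabla r_s(x')-\xi^{k+1},x'-x^k\rangle\le\ell\|x'-x^k\|^2.$$

Use the upper bound at $x'=\bar x+w$ and the lower bound at $x'=\bar x+v^{k+1}$. Since $\|\bar x+w-x^k\|^2=\|w-v^k\|^2+\|u^k\|^2$, we obtain (4.3). □

Put $k_*=\lceil\log\lambda/\log\varrho\rceil+1$, so that $\varrho^k\le\lambda$ for $k\ge k_*-1$. We use the auxiliary sequences

$$K_k:=\frac{\|d^k\|^2}{2\lambda},\qquad M_k:=\frac{\langle v^k,d^k\rangle}{\lambda},\qquad \tilde e_k:=K_k+\phi(v^{k+1}),$$

$$e_k:=\frac1\lambda\Big(\Psi_\lambda(x^k)+\frac12\|x^k-x^{k-1}\|^2\Big)-r(\bar x)+C_1\lambda .$$

The last one is a rescaling of the potential in [16]. By Lemma 4.1 and (A1), we can fix $C_1$ so that

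$$K_k+\phi(v^k)+\lambda\le e_k\le K_k+\phi(v^k)+C\lambda\qquad(k\ge k_*). \tag{4.4}$$

We will use $e_k$ for upper bounds and the shifted energy $\tilde e_k$ for lower bounds.

**Lemma 4.2** *We have $e_{k_*}\to\phi(v^0)$ as $\lambda\to0$. For $k\ge k_*$,*

$$e_{k+1}\le e_k-(1-\beta_k^2)K_k-\tfrac\lambda2\|p^{k+1}\|^2, \tag{4.5}$$

$$\|v^k\|\le Ce_k\le C,\qquad \|d^k\|\le\sqrt{2\lambda e_k},\qquad |\tilde e_k-e_k|\le C\sqrt{\lambda e_k}, \tag{4.6}$$

$$\tilde e_{k+1}\ge\tilde e_k-2\gamma_kK_k-C\lambda, \tag{4.7}$$

$$\langle p^{k+1},v^{k+1}\rangle=\phi(v^{k+1})+O(\|v^{k+1}\|^2+\lambda), \tag{4.8}$$

$$M_{k+1}=\beta_kM_k+(1+2\beta_k^2)K_k-e_k+O\big(e_k^2+\sqrt{\lambda e_k}\big). \tag{4.9}$$

*Proof* By (4.2), both $K_{k_*}$ and $\|v^{k_*}-v^0\|$ are $O(\lambda k_*^2)=o(1)$. The first claim now follows from (4.4).

Let $z=x^{k+1}-y^k$. Expand the quadratic term of $\Psi_\lambda$ at $y^k$, and use the convexity of $r_n,r_s$ and (4.1). This gives

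$$\Psi_\lambda(x^{k+1})\le\Psi_\lambda(x^k)-\langle z,x^{k+1}-x^k\rangle+\tfrac12\|Az\|^2.$$

Equivalently,

$$\Psi_\lambda(x^{k+1})+\tfrac12\|x^{k+1}-x^k\|^2\le\Psi_\lambda(x^k)+\tfrac12\beta_k^2\|x^k-x^{k-1}\|^2-\tfrac12(\|z\|^2-\|Az\|^2).$$

Since $\|z\|^2-\|Az\|^2\ge\|Pz\|^2=\lambda^2\|p^{k+1}\|^2$, we get (4.5).

Thus $e_k$ is nonincreasing, and by level-boundedness the points $v^k$ stay in a fixed bounded set. From now on, $\rho$ is the constant of Lemma 2.1 for this set. The estimates (4.6) follow from (4.4), $e_k\ge\lambda$ and $|\phi(v^{k+1})-\phi(v^k)|\le G\|d^{k+1}\|$.

Next, take $w=v^{k+2}$ in (4.3). We have $\|v^{k+2}-v^k\|^2\le C\lambda$ by (4.6), and $\|d^{k+2}-\beta_kd^k\|\le3G\lambda$ by (4.2). Therefore

$$\phi(v^{k+2})\ge\phi(v^{k+1})+\beta_k\langle p^{k+1},d^k\rangle-C\lambda.$$

Adding $K_{k+1}\ge\beta_k^2K_k-\beta_k\langle p^{k+1},d^k\rangle$ proves (4.7).

Taking $w=0$ and $w=2v^{k+1}$ in (4.3), and using Lemma 2.1(i) and $\|d^{k+1}\|^2\le C\lambda$, gives the two sides of (4.8). Finally, by (4.2),

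$$M_{k+1}=\beta_kM_k+2\beta_k^2K_k-\beta_k\langle p^{k+1},d^k\rangle-\langle p^{k+1},v^{k+1}\rangle .$$

The third term is $O(\sqrt{\lambda e_k})$. By (4.4), (4.6) and (4.8), the last inner product equals $e_k-K_k+O(e_k^2+\sqrt{\lambda e_k})$. This proves (4.9). □

The next lemma converts energy estimates into iteration counts.

**Lemma 4.3** *There is $C$ such that, for $\varepsilon\ge\lambda$ and $k\ge k_*$,*

$$e_k\le\varepsilon/C\quad\Longrightarrow\quad N_\lambda(\varepsilon)\le k\quad\Longrightarrow\quad e_k\le C\varepsilon .$$

*Proof* For $j\ge k$, we have $\|x^j-\bar x\|\le\|v^j\|+C\lambda\le Ce_k$. This is the first implication.

Suppose that $N_\lambda(\varepsilon)\le k$, and put $j=\lceil\sqrt{\varepsilon/\lambda}\rceil$. By (4.2), $v^{k+j}-v^k=jd^k+O(\lambda j^2)$. Hence $\|d^k\|\le2\varepsilon/j+C\lambda j\le C\sqrt{\lambda\varepsilon}$. Now (4.4) gives $e_k\le C\varepsilon$. □

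**Theorem 4.1** (Lower bound for all nondecreasing parameters) *Under Assumption 2.1, there are $c,\varepsilon_0>0$ such that every admissible sequence, possibly depending on $\lambda$ and $\varepsilon$, satisfies*

$$N_\lambda(\varepsilon)\ge c\sqrt{\frac{\log(1/\varepsilon)}{\lambda}}\qquad\text{whenever }\lambda\le\varepsilon\le\varepsilon_0 .$$

*Proof* We first show that

$$e_k\ge c\exp(-C\lambda k^2)-C\lambda k\qquad(k\ge k_*). \tag{4.10}$$

Let $k_1\le\infty$ be the first index with $\|v^{k_1}-v^0\|>\|v^0\|/2$. For finite $k$ with $k_*\le k\le k_1$, we have $\|v^k\|\ge\|v^0\|/2-C\sqrt\lambda$. Thus $e_k\ge c$ and $\tilde e_k\ge c$.

Now let $k>k_1$. By (4.2),

$$\|v^0\|/2\le G\lambda k_1\min\{k_1,h_{k_1}\}.$$

Hence $k_1\ge c\lambda^{-1/2}>k_*$ and $\gamma_{k_1}\le C'\lambda k_1$, with $C'=2G/\|v^0\|$. By monotonicity, $\gamma_j\le C'\lambda k$ for all $j\ge k_1$.

If $C'\lambda k>1/4$, then (4.10) holds trivially for large $C$. Otherwise, (4.7) and $K_j\le\tilde e_j$ give

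$$\tilde e_{j+1}\ge(1-2C'\lambda k)\tilde e_j-C\lambda\qquad(k_1\le j<k).$$

Thus $\tilde e_k\ge c\exp(-4C'\lambda k^2)-C\lambda k$. Since $|e_k-\tilde e_k|\le C\sqrt\lambda\le C\lambda k$, this proves (4.10).

Take $k=\lfloor c_1\sqrt{\lambda^{-1}\log(1/\varepsilon)}\rfloor$, where $Cc_1^2\le1/4$ for the constant in (4.10). If $\varepsilon_0$ is small, then $k\ge k_*$ and

$$e_k\ge c\varepsilon^{1/4}-C\sqrt{\varepsilon\log(1/\varepsilon)} .$$

For small $\varepsilon_0$, the right-hand side exceeds any prescribed multiple of $\varepsilon$. Lemma 4.3 then gives $N_\lambda(\varepsilon)>k$. □

We next treat the sublinear type. The iterates follow the flow of Lemma 2.1, and the oscillation left after their arrival dies out quickly.

**Theorem 4.2** (Parameters of sublinear type) *Let Assumption 2.1 hold, let $\{\beta_k\}$ be of sublinear type, and define*

$$k_\lambda:=\min\Big\{k\ \Big|\ \lambda\sum_{j<k}h_j\ge T\Big\}.$$

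*There is $C_0$ such that the following statements hold as $\lambda\to0$ and $\varepsilon\to0$ with $\varepsilon\ge C_0\lambda$.*

(i) *If $h_k=o(k/\log k)$, then $N_\lambda(\varepsilon)\sim k_\lambda$.*

(ii) *If $h_k=O(k/\log k)$, then $N_\lambda(\varepsilon)\asymp k_\lambda$.*

*Proof* **Step 1: the iterates follow the flow.** Put $\tau_k=\lambda\sum_{j<k}h_j$. Since $h_k\le C(k+1)$, we have $k_\lambda\ge c\lambda^{-1/2}>k_*$. From $h_{k+1}^2-h_k^2=o(h_k)$ we get $h_k^2=o(\sum_{j<k}h_j)$. Together with $T\le\tau_{k_\lambda}\le T+\lambda h_{k_\lambda}^2$, this yields

$$\tau_{k_\lambda}\to T,\qquad \lambda h_{k_\lambda}^2\to0. \tag{4.11}$$

By (4.2), the vectors $z^k:=v^k+(h_k-1)d^k$ satisfy

$$z^{k+1}=z^k-\lambda h_kp^{k+1}+(h_{k+1}-h_k)d^{k+1}.$$

Let $W$ be the continuous path with $W(0)=v^0$ and $\dot W=-p^{k+1}$ on $(\tau_k,\tau_{k+1})$. Sum the last identity and use $\|d^{k+1}\|\le G\lambda h_k$. For $k<k_\lambda$ and $\tau\in[\tau_k,\tau_{k+1}]$, we find that $v^k$ and $v^{k+1}$ both lie within $C\lambda h_{k_\lambda}^2=o(1)$ of $W(\tau)$.

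Add (4.3) with $w=V(\tau)$ to (2.1) with $(v,q,w)=(V(\tau),-\dot V(\tau),v^{k+1})$. For almost every $\tau\in(\tau_k,\tau_{k+1})$, we obtain

$$\frac12\frac d{d\tau}\|V-W\|^2\le2\ell\|V-W\|^2+C\varrho^k+o(1),$$

uniformly in $k<k_\lambda$. Since $\sum_k\lambda h_k\varrho^k=O(\lambda)$, Gronwall's inequality gives

$$\max_{k\le k_\lambda}\|v^k-V(\tau_k)\|\to0. \tag{4.12}$$

Fix $\eta\in(0,1)$ and let $k=\lfloor(1-\eta)k_\lambda\rfloor$. As $h_j$ is nondecreasing, $\tau_k\le(1-\eta)\tau_{k_\lambda}\le(1-\eta/2)T$. By (4.12), $\|v^k\|$ is bounded away from zero. Since $\eta$ is arbitrary,

$$N_\lambda(\varepsilon)\ge(1-o(1))k_\lambda .$$

Moreover, (4.2), (4.4), (4.11) and (4.12) show that $e_{k_\lambda}\to0$.

**Step 2: a Lyapunov sequence after the arrival.** In the rest of this proof, $o(1)$ is uniform in $k\ge k_\lambda$. Define

$$Q_k:=\lambda(h_k-1)M_k+\tfrac12\|v^k\|^2,\qquad F_k:=3\lambda h_k^2e_k+Q_k .$$

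Young's inequality gives $\lambda h_k|M_k|\le\frac14\|v^k\|^2+2\lambda h_k^2K_k$. Therefore

$$\lambda^2\le\lambda h_k^2e_k\le F_k\le C(\lambda h_k^2e_k+e_k^2), \tag{4.13}$$

and in particular $F_{k_\lambda}\to0$. Direct expansion gives

$$Q_{k+1}-Q_k=\lambda(h_{k+1}-h_k)M_{k+1}+\lambda h_k(M_{k+1}-\beta_kM_k)-\tfrac12\|d^{k+1}\|^2 .$$

By (4.2) and (4.6), $|M_{k+1}|\le Ch_ke_k$. Using (4.9) and $e_k=o(1)$, we get

$$Q_{k+1}-Q_k\le\lambda h_k\big(3K_k-(1-o(1))e_k+C\sqrt{\lambda e_k}\big).$$

On the other hand, (4.5) and $1-\beta_k^2\ge\gamma_k$ give

$$h_{k+1}^2e_{k+1}-h_k^2e_k\le o(1)h_ke_k-h_kK_k .$$

Hence there is $C_2$ such that

$$F_{k+1}\le F_k-\tfrac12\lambda h_ke_k\qquad\text{whenever }k\ge k_\lambda\text{ and }e_k>C_2\lambda. \tag{4.14}$$

**Step 3: counting the remaining iterations.** Let $k'\le\infty$ be the first $k\ge k_\lambda$ with $e_k\le C_2\lambda$. For $k_\lambda\le k<k'$, relations (4.13) and (4.14) give

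$$\begin{cases}\sqrt{F_{k+1}}\le\sqrt{F_k}-c\lambda h_k&\text{if }e_k\ge\lambda h_k^2,\\ \log F_{k+1}\le\log F_k-c\gamma_k&\text{if }e_k<\lambda h_k^2.\end{cases}$$

Since $\lambda h_k\ge T/k_\lambda$ and $F_{k_\lambda}\to0$, the first case occurs $J=o(k_\lambda)$ times. Since $F_k\ge\lambda^2$, the sum of $\gamma_k$ over the remaining indices is at most $C\log(1/\lambda)$. As $\gamma_k$ is nonincreasing,

$$\sum_{k_\lambda+J\le k<k'}\gamma_k\le C\log(1/\lambda).$$

Let $\kappa_\lambda=\inf_{k\ge k_\lambda}k\gamma_k/\log k$. Then $\gamma_k\ge c\kappa_\lambda\log(1/\lambda)/k$ for $k\ge k_\lambda$, and therefore

$$k'\le(k_\lambda+J)\exp(C/\kappa_\lambda).$$

In case (i) we have $\kappa_\lambda\to\infty$, and in case (ii) we have $\kappa_\lambda\ge c$. For large $C_0$, Lemma 4.3 gives $N_\lambda(\varepsilon)\le k'$. Both statements follow. □

For the Nesterov type, almost all iterations are spent oscillating near $\bar x$.

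**Theorem 4.3** (Parameters of Nesterov type) *Let Assumption 2.1 hold, and let $\{\beta_k\}$ be of Nesterov type with parameter $\alpha>0$. There are $C_0,\varepsilon_0>0$ such that, uniformly for $C_0\lambda\le\varepsilon\le\varepsilon_0$,*

$$N_\lambda(\varepsilon)\asymp\min\Big\{\lambda^{-\frac12}\varepsilon^{-\frac3{2\alpha}},\ \lambda^{-\frac{\alpha+3}{2\alpha+3}}\Big\}. \tag{4.15}$$

*Proof* Definition 3.1 gives $h_k=k/\alpha+O(\log k)$. Hence

$$\gamma_k=\frac\alpha k+O\Big(\frac{\log k}{k^2}\Big),\qquad 0\le\gamma_k-\gamma_{k+1}\le C\gamma_k^2. \tag{4.16}$$

The error terms will be controlled by

$$\chi_k:=e_k+\gamma_k\sqrt{e_k/\lambda},$$

which is nonincreasing for $k\ge k_*$.

**Step 1: for each fixed $\eta>0$, there is $k_0\asymp\lambda^{-1/2}$ with $\chi_{k_0}\le\eta$.** Put $B=\lceil\lambda^{-1/2}\rceil$, and let $I$ be a large integer. The constants in this step do not depend on $I$.

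By (4.5), $\sum_{k\ge k_*}\gamma_kK_k\le C$. On the block $3iB\le k<3(i+1)B$, we have $\gamma_k\ge c/(iB)$. Thus one of the blocks with $1\le i<I$ satisfies

$$\sum_{k\in\text{block}}K_k\le\delta^2B,\qquad \delta^2:=C/\log I .$$

By the Cauchy–Schwarz inequality, $\sum_{k\in\text{block}}\|d^k\|\le C\delta$. Choose $j$ in the first third and $j'$ in the last third of this block with $K_j,K_{j'}\le\delta^2$. Summing $\lambda p^{k+1}=d^k-d^{k+1}-\gamma_kd^k$, and using $j'-j\ge B$ and $\gamma_k\le C/B$, we obtain

$$\Big\|\frac1{j'-j}\sum_{k=j}^{j'-1}p^{k+1}\Big\|\le\frac{C\delta\sqrt\lambda+C\delta/B}{\lambda B}\le C\delta .$$

Averaging (4.3) over $j\le k<j'$ therefore gives

$$\phi(w)\ge\phi(v^j)-\ell\|w-v^j\|^2-C(\delta+\lambda)\qquad\text{for }\|w-v^j\|\le1 .$$

Also $\phi(v^j)\le e_{k_*}=\phi(v^0)+o(1)$. Let $v^\circ$ be any limit point of $v^j$ as $I\to\infty$ and $\lambda\to0$. Then $v^\circ$ is a local minimizer of $\phi+\ell\|\cdot-v^\circ\|^2$, so $0\in\partial\phi(v^\circ)$. Since $\phi(v^\circ)\le\phi(v^0)$, (A3) forces $v^\circ=0$.

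It follows that $e_{3IB}\le e_j\le\delta^2+\phi(v^j)+C\lambda\to0$. As $\chi_{3IB}\le e_{3IB}+C/I$, we may take $k_0=3IB$ with a large fixed $I$.

**Step 2: two one-step inequalities.** From (4.6) and $e_k\ge\lambda$, we have

$$\gamma_k\le\chi_k,\qquad\gamma_k\sqrt{\lambda e_k}\le\lambda\chi_k,\qquad\gamma_k(|M_k|+|M_{k+1}|)\le C\chi_ke_k .$$

Consequently, (4.9) and (4.16) give

$$\gamma_{k+1}M_{k+1}-\gamma_kM_k=\gamma_k(3K_k-e_k)+O\big(\chi_k(\gamma_ke_k+\lambda)\big). \tag{4.17}$$

Define

$$E_k:=e_k+\tfrac23\gamma_kM_k,\qquad\tilde E_k:=\tilde e_k+\tfrac23\gamma_kM_k .$$

Then $E_k=(1+O(\chi_k))e_k$ and $\tilde E_k=E_k+O(\sqrt{\lambda e_k})$. Add $\frac23$ times (4.17) to (4.5) and to (4.7). The terms $2\gamma_kK_k$ cancel. If $\chi_k\le\eta$ and $\eta$ is small, we obtain

$$E_{k+1}\le\big(1-\tfrac23\gamma_k+C\gamma_k\chi_k\big)E_k-\lambda\big(\tfrac12\|p^{k+1}\|^2-C\eta\big), \tag{4.18}$$

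$$\tilde E_{k+1}\ge\big(1-\tfrac23\gamma_k-C\gamma_k\chi_k\big)\tilde E_k-C\lambda, \tag{4.19}$$

with constants independent of $\eta$.

For such $k$, we also have $\|v^{k+1}\|\le C\eta$. By (4.8), there is $C_3$ such that $\|p^{k+1}\|\ge\rho/2$ whenever $\|v^{k+1}\|\ge C_3\lambda$. If $\|v^{k+1}\|$ and $\|v^{k+2}\|$ are both less than $C_3\lambda$, then (4.4) gives $e_{k+2}\le C_4\lambda$ for a constant $C_4$. Hence

$$e_{k+2}>C_4\lambda\quad\Longrightarrow\quad\max\{\|p^{k+1}\|,\|p^{k+2}\|\}\ge\rho/2. \tag{4.20}$$

**Step 3: the decay of the energy.** Fix a sufficiently small $\eta$, and take $k_0$ from Step 1. With the constant of (4.18), put

$$\pi_k:=\prod_{j=k_0}^{k-1}\big(1-\tfrac23\gamma_j+C\gamma_j\chi_j\big)^{-1}.$$

Each factor lies between $(1-\gamma_j/3)^{-1}$ and $2$. If $k\ge k_0$ and $e_{k+2}>C_4\lambda$, two applications of (4.18), together with (4.20), give

$$\pi_{k+2}E_{k+2}\le\pi_kE_k-\lambda\pi_{k+1}\big(\rho^2/8-3C\eta\big)\le\pi_kE_k-c\lambda(\pi_k+\pi_{k+1}).$$

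Since $e_k$ is nonincreasing, it follows that

$$\pi_kE_k\le E_{k_0}-c\lambda\sum_{j=k_0}^{k-1}\pi_j\qquad\text{if }k-k_0\text{ is even and }e_k>C_4\lambda. \tag{4.21}$$

By (4.16), $\pi_k\ge c(k/k_0)^{\alpha/3}$. Thus (4.21) and monotonicity give the preliminary bound $e_k\le C(k_0/k)^{\alpha/3}+C_4\lambda$ for all $k\ge k_0$. Consequently,

$$\sum_{k_0\le k\le1/\lambda}\gamma_k\chi_k\le C\sum_{k_0\le k\le1/\lambda}\Big(\frac{(k_0/k)^{\alpha/3}}k+\frac\lambda k+\frac1{k^2\sqrt\lambda}\Big)\le C .$$

For $k_0\le k\le1/\lambda$ and either sign, we therefore have

$$\prod_{j=k_0}^{k-1}\big(1-\tfrac23\gamma_j\pm C\gamma_j\chi_j\big)\asymp(k\sqrt\lambda)^{-2\alpha/3}=:S(k).$$

In particular, $\sum_{j=k_0}^{k-1}\pi_j\asymp k\pi_k$ when $2k_0\le k\le1/\lambda$.

By (4.10), $e_{k_0}\ge c$, so $\tilde E_{k_0}\ge c$. Also $\tilde E_k\le Ce_k$ and $e_k\le2E_k$ for $k\ge k_0$. Iterating (4.19) now gives the first inequality below. The second follows from (4.21), using monotonicity when $k-k_0$ is odd:

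$$cS(k)-C\lambda k\ \le\ e_k\ \le\ \max\{C_4\lambda,\ CS(k)-c\lambda k\}\qquad(3k_0\le k\le1/\lambda). \tag{4.22}$$

**Step 4: conclusion.** Let $\bar k$ be the right-hand side of (4.15). The two entries of the minimum solve $S(k)=\varepsilon$ and $S(k)=\lambda k$, respectively. Hence

$$S(\bar k)=\max\{\varepsilon,\lambda\bar k\}.$$

Fix a small $\kappa>0$. As $\varepsilon_0\to0$, we have $\bar k\sqrt\lambda\to\infty$ and $\lambda\bar k\to0$ uniformly. So for small $\varepsilon_0$, the indices $k_-=\lfloor\kappa\bar k\rfloor$ and $k_+=\lceil\bar k/\kappa\rceil$ lie in the range of (4.22). We obtain

$$e_{k_-}\ge(c\kappa^{-2\alpha/3}-C\kappa)\,\varepsilon,\qquad e_{k_+}\le\max\{C_4\lambda,\ C\kappa^{2\alpha/3}\varepsilon\}.$$

If $\kappa$ is small and $C_0$ is large, Lemma 4.3 yields $k_-<N_\lambda(\varepsilon)\le k_+$. □

**Corollary 4.1** (Dependence on the power $\omega$) *Let Assumption 2.1 hold, with $L=1$. For each sequence below and each sufficiently large fixed $D$, the number $N=N_\lambda(D\lambda)$ behaves as follows when $\lambda\to0$.*

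| Extrapolation parameters | Number of iterations |
|---|---|
| admissible and eventually equal to $\bar\beta<1$ | $N\sim(1-\bar\beta)\,T/\lambda$ |
| (1.4) with $0<\omega<1$ | $N\sim\big((1+\omega)T/(a\lambda)\big)^{1/(1+\omega)}$ |
| (1.4) with $\omega=1$ | $N\asymp\lambda^{-(4a+1)/(5a+2)}$ |
| FISTA parameters (1.3) | $N\asymp\lambda^{-2/3}$ |
| $\beta_k=1-\log(k+3)/(k+3)$ | $N\asymp\sqrt{\lambda^{-1}\log(1/\lambda)}$ |

*The last order is optimal among all admissible sequences.*

*Proof* The first two rows follow from Theorem 4.2(i), because $\sum_{j<k}h_j$ is asymptotic to $k/(1-\bar\beta)$ and to $ak^{1+\omega}/(1+\omega)$, respectively. The next two follow from Lemma 3.1 and Theorem 4.3, since the second entry in (4.15) is the smaller one for $\varepsilon=D\lambda$.

In the last row, $h_k=(k+3)/\log(k+3)$ is increasing with increments tending to zero, and $k_\lambda\sim\sqrt{T\lambda^{-1}\log(1/\lambda)}$. Theorem 4.2(ii) gives the order, and Theorem 4.1 gives its optimality. □

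**Remark 4.1** (i) For fixed $a$, a power $\omega<1$ gives a smaller exponent than $\omega=1$ exactly when $\omega>(a+1)/(4a+1)$.

(ii) For the FISTA parameters, (4.15) reads $N_\lambda(\varepsilon)\asymp\min\{(\lambda\varepsilon)^{-1/2},\lambda^{-2/3}\}$. In the convex case, the first entry is the bound obtained from the $O(k^{-2})$ rate of [4] and sharpness. That bound is therefore attained down to accuracies of order $\lambda^{1/3}$. Going on to accuracy $C_0\lambda$ costs only a constant factor more.

## 5 Regularized least squares problems

We now verify (A2) and (A3) for the Lasso and for the two models tested in [9]. Let $\bar x\ne0$ have at most $s$ nonzero entries, and put

$$\nu:=\max\{\|v\|/\|v\|_1\mid 0\ne v\in\ker A\}.$$

For an $m\times n$ matrix with independent standard Gaussian entries, $\nu\le C\sqrt{\log(en/m)/m}$ with high probability, where $C$ is an absolute constant [8, Chaps. 9 and 10]. The proof below is a standard null space argument; compare [8, 18].

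**Proposition 5.1** *Conditions (A2) and (A3) hold in each of the following cases.*

(i) *$r=r_n=\|\cdot\|_1$, and $\bar x$ is the unique minimizer of $r$ on $\mathcal A$.*

(ii) *$r_n=\|\cdot\|_1$, $r_s=\|\cdot\|$, and $(2\sqrt s+1)\nu<1$.*

(iii) *$r(x)=\sum_i\log(1+|x_i|/\vartheta)$ with $\vartheta>0$, $r_n=\|\cdot\|_1/\vartheta$, $r_s=r_n-r$, and $\big(2\sqrt s+\sqrt{r(\hat x)}\big)\nu<1$.*

*Proof* (i) A polyhedral convex function with a unique minimizer grows at least linearly away from it and has no other stationary point.

For the other cases, let $v\in\ker A$ and $\zeta\in\partial\|\cdot\|_1(\bar x+v)$. Then

$$\langle\zeta,v\rangle\ge\|\bar x+v\|_1-\|\bar x\|_1\ge\|v\|_1-2\sqrt s\,\|v\|\ge(\nu^{-1}-2\sqrt s)\|v\|. \tag{5.1}$$

(ii) The last coefficient in (5.1) exceeds the Lipschitz constant $1$ of $r_s$. Hence $\phi(v)\ge c\|v\|$, and $\langle q,v\rangle>0$ for $v\ne0$ and $q\in\partial r_n(\bar x+v)-\partial r_s(\bar x+v)$. This gives (A3). Moreover $0\notin\mathcal A$, since $v=-\bar x$ would contradict (5.1). Thus (A2) holds with $\ell=2/\operatorname{dist}(0,\mathcal A)$.

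(iii) The gradient of the convex function $r_s$ has entries $x_i/(\vartheta(\vartheta+|x_i|))$. It is bounded and Lipschitz, so (A2) holds. The inequality $t^2\le-\log(1-t)$ on $[0,1)$, applied with $t=|x_i|/(\vartheta+|x_i|)$, gives

$$\vartheta\|\nabla r_s(x)\|\le\sqrt{r(x)} .$$

Together with (5.1), this excludes stationary points $x\ne\bar x$ with $r(x)\le r(\hat x)$. As $r$ is level-bounded, $\bar x$ must be its minimizer on $\mathcal A$, so $r(\bar x)\le r(\hat x)$. The gradient bound at $\bar x$ and (5.1) now give

$$\phi(v)\ge\vartheta^{-1}\big(\nu^{-1}-2\sqrt s-\sqrt{r(\hat x)}\big)\|v\|-\ell\|v\|^2,$$

which proves sharpness. □

Under the conditions of Proposition 5.1, all results of Sect. 4 therefore apply whenever the noise is $O(\lambda)$ and $\hat x\neq\bar x$. For the value $a=0.8$ used in [9], the exponent of $1/\lambda$ is $1/1.98\approx0.505$ at $\omega=0.98$, and $0.7$ at $\omega=1$.

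This comparison is asymptotic. The constants depend on the instance and on the extrapolation parameters, and for $\omega$ close to $1$ the limit may set in only for very small $\lambda$. The experiments in [9] also keep $\beta_k$ bounded away from $1$ and use a different stopping rule, so we do not claim to predict their tables.

## 6 Conclusion

Under Assumption 2.1, we have determined the order of the number of iterations that EPDCA needs to settle within a large fixed multiple of $\lambda$ of the limiting solution. The exponent $1/(1+\omega)$ decreases to $1/2$ as $\omega\uparrow1$ and then jumps to $(4a+1)/(5a+2)$ at $\omega=1$. This gives a reason to choose a power slightly below one. Among nondecreasing parameters, the optimal order is reached with $1-\beta_k=\log(k+3)/(k+3)$.

Our lower bounds do not cover restarts [14] or continuation in $\lambda$ [17], which can be faster. We have also not studied the iteration inside the final $O(\lambda)$ neighborhood. When the limiting problem has several local minimizers below the initial level, it remains to understand how $\omega$ affects which one is selected.
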